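# A Phase Transition in Random Weighting with a Rich-Gets-Richer Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-weighting DP-rich clustering combines a randomly weighted sum of squares with a reward for large clusters. Ng and Newton observed that its centroids are consistent when the coefficient $\lambda_2$ of this reward is $o\{(n\log n)^{-1}\}$. We determine how far that guarantee can be improved. Our results concern global minimizers, for a positive Lipschitz density on a convex body with a unique, nondegenerate population clustering. If the population clusters have equal masses, exponential weights produce a phase transition at $\lambda_2=\tau_c/(n\log n)$, with $\tau_c$ given by the largest eigenvalue of a graph Laplacian. For $\lambda_2=\tau/(n\log n)$, the cluster proportions are root-$n$ asymptotically normal when $\tau<\tau_c$. When $\tau\ge\tau_c$, their error and the fraction of misallocated observations have exact order $n^{-\tau_c/(2\tau)}\log n$. We describe the limiting behavior in every regime, treat unequal masses, and identify the weight distributions that avoid the instability. For two clusters on the unit interval, the posterior above the threshold splits into two mirror-image modes with random masses.

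**Keywords:** Random weighting, Bayesian bootstrap, DP-rich, DP-means, contraction rate, symmetry breaking.

## 1 Introduction

***Motivation.*** Ng and Newton (2022) quantify uncertainty in clustering by repeatedly minimizing a randomized objective. Their random-weighting DP-rich (RW DP-rich) objective adds a rich-gets-richer term to the DP-means criterion of Kulis and Jordan (2012). Each observation's squared distance receives an exponential weight, while the cluster counts remain unweighted. Their consistency theorems treat the objective without the new term. Their Remark 5.1 extends centroid consistency to $\lambda_2=o\{(n\log n)^{-1}\}$ by bounding the term with Stirling's formula.

That bound is wasteful, since the leading part of the term is the same for every partition. One might therefore expect all first-order properties of RW DP-means to persist for $\lambda_2=o(1/n)$. This is especially plausible for clusters of equal mass, where the penalty favors none of them. We show that it is false. Observations with small weights are cheap to move, and exponential weights supply just enough of them to amplify a chance imbalance between clusters.

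***Related work.*** Random weighting originates with Rubin (1981) and Newton and Raftery (1994), and Fong et al. (2019) applied it to mixtures. Its theory includes Gaussian limits for smooth losses (Lyddon et al., 2019), their extension to constrained problems (Rosen and Xu, 2026), and contraction rates in sparse regression (Nie and Ročková, 2023). Pollard (1981, 1982) proved consistency and asymptotic normality for K-means, and we use his approach for the centroids. We know of no earlier rate or limit law for RW DP-rich.

The closest analysis of the penalty is by Rajkowski (2019). He showed that, for densities with bounded support, the maximum a posteriori partition of a Gaussian Dirichlet process mixture approaches the optimizers of a variance–entropy criterion. On a uniform interval, these unweighted optimizers have cells of equal length. Ascolani (2026) studies clustering under the full posterior. Asymptotic bias from hard allocation is classical (Bryant and Williamson, 1978), but the effect studied here occurs even when symmetry rules out a bias.

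Our argument borrows three further ideas. The variational treatment of entropy comes from entropy-constrained quantization (Chou et al., 1989). The derivatives of cell masses are known in semi-discrete optimal transport (Kitagawa et al., 2019; de Gournay et al., 2019). A gain of order $t^2\log(1/t)$ overcoming a quadratic cost is the mechanism of the lattice instability of Peierls (1955).

***Our contribution.*** We work with global minimizers under assumptions (A1)–(A3) below. For equal masses, Theorem 4.1 describes the cluster proportions throughout the range $\lambda_2=o(1/n)$, with matching upper and lower bounds. Within this range, the condition $\lambda_2=o\{(n\log n)^{-1}\}$ turns out to be necessary and sufficient for the proportions to agree with those of RW DP-means to first order. For unequal masses, Theorem 4.2 shows that the root-$n$ rate is lost much earlier. Theorem 4.3 shows that, for equal masses, the instability is absent exactly when the weights have a finite inverse first moment. Theorem 4.4 gives an explicit example. The longer proofs appear in the supplementary material that follows Section 4.

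## 2 Preliminaries

### 2.1 RW DP-rich: objective and posterior sampling

Let $y_1,y_2,\ldots$ be i.i.d. from $F_*$ on $\mathbb R^d$, and let $W_1,W_2,\ldots$ be i.i.d. weights independent of the data. The weights are standard exponential unless stated otherwise. We call a weight distribution *admissible* if $W>0$, $EW=1$ and $EW^2<\infty$. Write $P$ for the law of $(y,W)$, $P_n$ for the empirical law, and $\bar W=P_nW$.

In the normalization of Section 5 of Ng and Newton (2022), the objective is

$$
\frac1{n\bar W}\sum_{i=1}^nW_i\|y_i-\mu_{z_i}\|^2+\lambda_0\kappa-\lambda_2\sum_{k=1}^{\kappa}\log\Gamma(n_k),
\qquad \lambda_2=\frac{\theta_n}{n}. \tag{2.1}
$$

The labels $z$ define $\kappa$ nonempty clusters of sizes $n_k$. The constant $\lambda_0>0$ is fixed and $\theta_n>0$ is deterministic. Setting $\lambda_2=0$ gives RW DP-means.

Let $(\hat\mu,\hat z,\hat\kappa)$ be the global minimizer, with cluster proportions $\hat p_k=n_k/n$. It is almost surely unique up to labeling, because distinct partitions have distinct within-cluster quadratic forms in the data. Its conditional law given the data is the random-weighting posterior $\Pi_n(\cdot\mid y)$.

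Probability statements refer to the joint law of data and weights. By Markov's inequality, events of vanishing joint probability have posterior probability tending to zero in probability. We write $U_n\asymp_P r_n$ if both $U_n/r_n$ and $r_n/U_n$ are $O_P(1)$.

### 2.2 Population clustering

Put $V(\mu)=\int\min_k\|y-\mu_k\|^2\,dF_*(y)$. We assume the following throughout.

- **(A1)** $F_*$ has a density $f$ that is positive and Lipschitz on a compact convex set $\Omega$ with nonempty interior, and zero elsewhere.
- **(A2)** Among nonempty finite sets $A$, the loss $V(A)+\lambda_0|A|$ has a unique minimizer $\{a_1,\ldots,a_K\}$, and $K\ge2$.
- **(A3)** At $a=(a_1,\ldots,a_K)$, we have $V(a+h)=V(a)+\frac12h'Hh+o(\|h\|^2)$ with $H$ positive definite.

Let $C_k\subset\Omega$ be the closed Voronoi cell of $a_k$, and put $p_k^*=F_*(C_k)$. Optimality implies that $p_k^*>0$ and $a_k=E(y\mid y\in C_k)$, so $a_k$ is interior to $\Omega$. We call the clustering *balanced* if every $p_k^*$ equals $1/K$.

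RW DP-rich partitions need not be Voronoi partitions. We therefore measure their error by $D_n$, the smallest fraction of observations that must be reassigned to obtain the partition induced by $C_1,\ldots,C_K$.

### 2.3 Boundary matrices and sampling noise

Let $\sigma$ be surface measure, or counting measure if $d=1$. For $c\in\mathbb R^K$ and $h\in\mathbb R^{Kd}$, define

$$
(Lc)_k=\sum_{j\ne k}\ell_{jk}(c_k-c_j),\qquad
\ell_{jk}=\int_{C_j\cap C_k}\frac{f\,d\sigma}{2\|a_j-a_k\|},
$$

$$
(Jh)_k=\sum_{j\ne k}\int_{C_j\cap C_k}\frac{(y-a_k)'h_k-(y-a_j)'h_j}{\|a_j-a_k\|}\,f(y)\,d\sigma(y).
$$

The matrix $L$ is the Laplacian of the weighted adjacency graph of the cells. This graph is connected by (A1), so the kernel of $L$ is spanned by $\mathbf 1$. Let $\rho>0$ be the largest eigenvalue of $L$, and $\mathcal U\subset\mathbf 1^\perp$ its eigenspace.

Define

$$
X_{n,k}=\sqrt n\,(P_n1_{C_k}-p_k^*),\qquad
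Z_{n,k}=2\sqrt n\,P_n\{W(y-a_k)1_{C_k}\},\qquad
\xi_n=X_n+JH^{-1}Z_n.
$$

Then $\xi_n$ converges in law to a centered Gaussian vector $\xi$. Since $X_n$ and $Z_n$ are uncorrelated, $\xi$ is nondegenerate on $\mathbf 1^\perp$. The RW DP-means proportions $\hat p^0$, computed from the same data and weights, satisfy

$$
\sqrt n(\hat p^0-p^*)=\xi_n+o_P(1), \tag{2.2}
$$

as we verify in Section S.3.

## 3 Methodology

### 3.1 RW DP-rich: allocation rule

For centroids $\mu$ and discounts $b\in\mathbb R^K$, let

$$
g_{\mu,b}(y,w)=\min_k\{w\|y-\mu_k\|^2-b_k\},
$$

and let $z_{\mu,b}(y,w)$ be the smallest minimizing index. When $\hat\kappa=K$, set

$$
\tilde\theta=\bar W\theta_n,\qquad
\hat b_k=\tilde\theta\Big(\log\hat p_k-\frac1K\sum_j\log\hat p_j\Big). \tag{3.1}
$$

**Lemma 3.1 (Allocation by discounts).** *If $\hat\kappa=K$ and every $n_k\ge2$, then $\hat z_i=z_{\hat\mu,\hat b}(y_i,W_i)$ for all $i$.*

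*Proof.* Moving observation $i$ from its cluster $k$ to another cluster $j$ cannot decrease (2.1). Hence

$$
W_i\|y_i-\hat\mu_k\|^2-\tilde\theta\log(n_k-1)\le W_i\|y_i-\hat\mu_j\|^2-\tilde\theta\log n_j.
$$

Replacing $n_k-1$ by $n_k$ makes the inequality strict. □

### 3.2 RW DP-rich: logarithmic response

Define the cell masses $m_k(\mu,c)=F_*\{y:z_{\mu,c}(y,1)=k\}$.

**Lemma 3.2 (Perturbation of cell masses).** *There is a constant $C$ such that, for all sufficiently small $h$ and all $c,\tilde c$,*

$$
F_*\{z_{a+h,c}(y,1)\ne z_{a,\tilde c}(y,1)\}\le C(\|h\|+\|c-\tilde c\|), \tag{3.2}
$$

$$
\|m(a+h,c)-p^*-Jh-Lc\|\le C(\|h\|^2+\|c\|^2). \tag{3.3}
$$

The proof is in Section S.1. An observation of weight $W$ responds to the discount $b/W$, so the mean change in cluster proportions is

$$
q(b)=E\,m(a,b/W)-p^*.
$$

**Lemma 3.3 (Response to a discount).** *If $E(1/W)<\infty$, then $\|q(b)\|\le C\|b\|$. For exponential weights, as $b\to0$,*

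$$
q(b)=Lb\log\frac1{\|b\|}+\|b\|\,\psi(b/\|b\|)+o(\|b\|). \tag{3.4}
$$

*Here $\psi$ is the continuous function of unit vectors given by*

$$
\psi(u)=-\gamma Lu+\int_0^\infty\Big\{m(a,u/v)-p^*-\frac{Lu}{v}1_{\{v>1\}}\Big\}\,dv,
$$

*and $\gamma$ is Euler's constant.*

*Proof.* The first claim follows from (3.2). For exponential weights and $b=tu$ with $\|u\|=1$,

$$
q(tu)=t\int_0^\infty\{m(a,u/v)-p^*\}e^{-tv}\,dv.
$$

By (3.3), the integrand defining $\psi$ is bounded by $C\min(1,v^{-2})$, uniformly in $u$. The result follows from dominated convergence and $\int_1^\infty v^{-1}e^{-tv}dv=\log(1/t)-\gamma+o(1)$. □

These lemmas suggest where the threshold lies. In the balanced case, an imbalance $s$ creates discounts close to $K\theta_ns$. These move a further mass of about $K\theta_n\log(1/\|s\|)Ls$. At the sampling scale $\|s\|\approx n^{-1/2}$, the largest amplification factor is $\frac12K\rho\,\theta_n\log n$. The next section proves that the transition occurs when this factor reaches one.

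## 4 Large Sample Asymptotics

### 4.1 Asymptotic Results

We first record the range of consistency.

**Proposition 4.1 (Range of consistency).** *Let the weights be admissible.*

*(a) If $\theta_n\to0$, then almost surely $\hat\kappa=K$ eventually and, after relabeling, $\hat\mu\to a$, $\hat p\to p^*$ and $D_n\to0$.*

*(b) If $E(1/W)=\infty$, as for exponential weights, and $\theta_n\to\theta\in(0,\infty]$, then $\liminf D_n>0$ almost surely.*

We use the labeling in (a) from now on. Define

$$
\Delta_n=\exp\Big(-\frac1{K\rho\theta_n}\Big),\qquad
\nu_n=\sqrt n\,\Delta_n,\qquad
r_n=\frac{\Delta_n}{K\theta_n}.
$$

For unit vectors $u$, put $\chi(u)=u'\psi(u)+u'JH^{-1}J'u$. Let $\chi_-$ and $\chi_+$ be its minimum and maximum on the unit sphere of $\mathcal U$. Finally, set $\Psi(0)=0$ and

$$
\Psi(\beta)=\tfrac12\beta'L\beta\,\big(\log\|\beta\|-\tfrac12\big)-\tfrac12\|\beta\|^2\chi(\beta/\|\beta\|).
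$$

**Theorem 4.1 (Phase transition for balanced clusters).** *Assume (A1)–(A3), a balanced clustering and exponential weights. Let $\theta_n\to0$ and $\nu_n\to\nu\in[0,\infty]$.*

*(a) **(Subcritical)** If $\nu=0$, then*

$$
\Big(I-\tfrac12K\theta_n(\log n)L\Big)\sqrt n(\hat p-p^*)=\xi_n+o_P(1).
$$

*(b) **(Critical)** If $0<\nu<\infty$, then*

$$
\frac{\hat p-p^*}{r_n}\ \xrightarrow{d}\ \arg\min_{\beta\in\mathcal U}\{\Psi(\beta)-\beta'\xi/\nu\}.
$$

*The minimizer is almost surely unique and has norm at least $\exp(\chi_-/\rho-1)$.*

*(c) **(Supercritical)** If $\nu=\infty$, the distance from $(\hat p-p^*)/r_n$ to the set*

$$
\{e^{\chi_+/\rho}u:\ u\in\mathcal U,\ \|u\|=1,\ \chi(u)=\chi_+\}
$$

*tends to zero in probability.*

*In cases (b) and (c), $\|\hat p-p^*\|\asymp_Pr_n$ and $D_n\asymp_Pr_n$, while $\sqrt n\,r_n\to\infty$.*

The proof also applies along subsequences, so the three cases cover every sequence $\theta_n\to0$.

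**Corollary 4.1 (The scale $1/(n\log n)$).** *Assume (A1)–(A3), a balanced clustering and exponential weights. Put $\tau_c=2/(K\rho)$.*

*(a) If $\lambda_2=\tau/(n\log n)$ with $0<\tau<\tau_c$, then $D_n=O_P(n^{-1/2})$ and*

$$
\sqrt n(\hat p-p^*)\xrightarrow{d}(I-K\tau L/2)^{-1}\xi.
$$

*(b) If $\lambda_2=\tau/(n\log n)$ with $\tau\ge\tau_c$, then*

$$
\|\hat p-p^*\|\asymp_Pn^{-\tau_c/(2\tau)}\log n,\qquad D_n\asymp_Pn^{-\tau_c/(2\tau)}\log n.
$$

*(c) Among sequences $\lambda_2=o(1/n)$, we have $\sqrt n(\hat p-\hat p^0)\to0$ in probability if and only if $\lambda_2=o\{(n\log n)^{-1}\}$.*

For unequal masses, the same logarithm appears as a bias.

**Theorem 4.2 (Unbalanced clusters).** *Assume (A1)–(A3), an unbalanced clustering, exponential weights and $\theta_n\to0$. With the logarithm taken coordinatewise, $L\log p^*\ne0$ and*

$$
\hat p-p^*=\frac{\xi_n+o_P(1)}{\sqrt n}+\theta_n\log(1/\theta_n)\{L\log p^*+o_P(1)\}.
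$$

*In particular, $\hat p-p^*=O_P(n^{-1/2})$ if and only if $\lambda_2=O(n^{-3/2}/\log n)$.*

The next result identifies the property of the weights that causes the balanced instability.

**Theorem 4.3 (Dichotomy for the weights).** *Assume (A1)–(A3), a balanced clustering and admissible weights.*

*(a) If $E(1/W)<\infty$, then for every $\theta_n\to0$ we have $\sqrt n(\hat p-p^*)=\xi_n+o_P(1)$ and $D_n=O_P(n^{-1/2})$.*

*(b) If $E(1/W)=\infty$, then for every positive sequence $\epsilon_n\to0$ there is a sequence $\theta_n\to0$ for which $D_n/\epsilon_n\to\infty$ in probability.*

**Remark 4.1.** The law of $\xi$ depends on an admissible weight distribution only through its variance. Lognormal weights with mean and variance one have $E(1/W)=2$. They therefore remove the balanced instability throughout $\lambda_2=o(1/n)$, while keeping the limit law that exponential weights give in (2.2).

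***Comments on Assumptions.*** Ng and Newton (2022) assume uniqueness, bounded support and absolute continuity for partition consistency. We add the regularity in (A1) and the Hessian condition of Pollard (1982). A fixed covariance matrix in the distance can be absorbed by a linear change of variables. We do not treat an estimated covariance, or local solutions returned by coordinate descent.

### 4.2 Example: the unit interval

Let $F_*=U(0,1)$. For ordered centroids in $[0,1]$,

$$
V(\mu)=\frac{\mu_1^3+(1-\mu_K)^3}{3}+\frac1{12}\sum_{k<K}(\mu_{k+1}-\mu_k)^3.
$$

This convex function has the unique minimizer $a_k=(2k-1)/(2K)$, with a positive definite Hessian. Thus (A1)–(A3) hold whenever $1/(12K^2)+\lambda_0K$ has a unique integer minimizer $K\ge2$.

The clustering is balanced, and $L$ is $K/2$ times the Laplacian of a path. Consequently

$$
\tau_c=\frac1{K^2\cos^2\{\pi/(2K)\}}.
$$

The top eigenvector has coordinates proportional to $(-1)^k\sin\{\pi(k-\frac12)/K\}$. At and above the threshold, the clusters are therefore alternately too large and too small.

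For $5/432<\lambda_0<1/16$, we have $K=2$ and $\tau_c=1/2$. Let $\hat p_1$ be the proportion in the left cluster, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.4 (Two mirror-image modes).** *Let $F_*=U(0,1)$ and $5/432<\lambda_0<1/16$, with exponential weights.*

*(a) If $\theta_n\to0$ and $\sqrt n\,e^{-1/(4\theta_n)}\to\infty$, then*

$$
|\hat p_1-\tfrac12|=\frac{e^{2-\gamma}+o_P(1)}{8\theta_n}\,e^{-1/(4\theta_n)},
\qquad
\Pi_n(\hat p_1>\tfrac12\mid y)\xrightarrow{d}\Phi(2N),
$$

*where $N$ is standard normal.*

*(b) There is $\theta_0>0$ such that, if $\theta_n\equiv\theta\in(0,\theta_0)$, the posterior of the centroid set does not concentrate at any fixed set in the Hausdorff metric, even in probability.*

Part (b) shows that the consistency theorem cannot in general be extended to $\lambda_2\asymp1/n$ by replacing its limit with another set of centroids.

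## Supplementary Material

### S.1 Proof of Lemma 3.2

Put $D_{kj}(y)=\|y-a_j\|^2-\|y-a_k\|^2$. Up to a null set, cell $k$ at $(a+h,c)$ is given by $D_{kj}+\varepsilon_{kj}\ge0$ for all $j\ne k$, where

$$
\varepsilon_{kj}(y)=c_k-c_j+2(y-a_k)'h_k-2(y-a_j)'h_j+\|h_j\|^2-\|h_k\|^2.
$$

Each $D_{kj}$ is affine with nonzero gradient. The two labels in (3.2) can therefore differ only within finitely many slabs of width $O(\|h\|+\|c-\tilde c\|)$. Since $f$ and $\Omega$ are bounded, (3.2) follows.

It suffices to prove (3.3) for small $\delta=\|h\|+\|c\|$, since otherwise we can enlarge $C$. Fix $k$. The hyperplanes $\{D_{kj}=0\}$, $j\ne k$, are distinct, so slabs of width $O(\delta)$ around any two of them meet within $\Omega$ in volume $O(\delta^2)$. Hence

$$
m_k(a+h,c)-p_k^*=\sum_{j\ne k}\int\big(1_{\{D_{kj}+\varepsilon_{kj}\ge0\}}-1_{\{D_{kj}\ge0\}}\big)f_{kj}\,dy+O(\delta^2),
$$

where $f_{kj}=f\prod_{l\ne j,k}1_{\{D_{kl}\ge0\}}$.

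In term $j$, let $x$ be the projection of $y$ onto $\{D_{kj}=0\}$. We claim that replacing $f_{kj}(y)$ by $f_{kj}(x)$ within the slab costs $O(\delta^2)$. As $f$ is Lipschitz on $\Omega$, it is enough to show that each indicator changes only for $x$ in a set of surface measure $O(\delta)$.

For the indicator of $\{D_{kl}\ge0\}$, a change requires $|D_{kl}(x)|=O(\delta)$, which gives the bound. For the indicator of $\Omega$, use the gauge of $\Omega$ about the interior point $(a_j+a_k)/2$, which lies on the hyperplane. The gauge is Lipschitz, so a change requires its value at $x$ to be $1+O(\delta)$. Homogeneity then gives surface measure $O(\delta)$.

Along the normal through $x$, the face moves outward by $\varepsilon_{kj}(x)/(2\|a_j-a_k\|)+O(\delta^2)$. Term $j$ therefore equals

$$
\int_{C_j\cap C_k}\frac{\varepsilon_{kj}\,f\,d\sigma}{2\|a_j-a_k\|}+O(\delta^2).
$$

Summing over $j$ gives (3.3). □

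### S.2 Proof of Proposition 4.1

We begin with identities that are also used later. Let $\mathcal E(p)=-\sum_kp_k\log p_k$ and $\Lambda_\theta(b)=\theta\log(K^{-1}\sum_ke^{b_k/\theta})$. Gibbs' inequality states that

$$
\theta\{\mathcal E(p)-\log K\}\le\Lambda_\theta(b)-b'p, \tag{S.1}
$$

with equality if $b_k-\theta\log p_k$ is constant in $k$. Differentiating a minimum of affine functions gives

$$
g_{\mu,b}-g_{\mu,0}=-\int_0^1b_{z_{\mu,tb}}\,dt. \tag{S.2}
$$

In particular, $Pg_{a,b}=V(a)-b'p^*-Q(b)$, where $Q(b)=\int_0^1b'q(tb)\,dt$.

Up to an additive constant, (2.1) equals

$$
T_n=\frac{P_nW\|y-\mu_z\|^2}{\bar W}+\lambda_0\kappa+\theta_nR(z),
\qquad R(z)=\frac1n\log\frac{\Gamma(n)}{\prod_k\Gamma(n_k)}.
$$

Merging clusters cannot increase $R$, so $R\ge0$. The multinomial coefficient is at most $\kappa^n$ and $\prod_kn_k\le2^n$, so $R\le\log(2\kappa)$.

*(a)* Comparison with the Voronoi allocation at $a$ gives, almost surely,

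$$
\frac{P_nW\|y-\hat\mu_{\hat z}\|^2}{\bar W}+\lambda_0\hat\kappa\le V(a)+\lambda_0K+o(1).
$$

Thus $\hat\kappa$ is bounded. The centroids are weighted means, so they lie in $\Omega$. By the uniform strong law on compact sets, every subsequential limit $(\mu,\kappa)$ satisfies $V(\mu)+\lambda_0\kappa\le V(a)+\lambda_0K$. By (A2), $\kappa=K$ and $\mu$ is a permutation of $a$.

After relabeling, the same comparison gives

$$
P_nW\{\|y-a_{\hat z}\|^2-\min_k\|y-a_k\|^2\}\to0.
$$

Let $G(y)$ be the gap between the two smallest values of $\|y-a_k\|^2$. For every $\epsilon>0$, the fraction of observations with $y_i\notin C_{\hat z_i}$ is at most $P_n\{WG\le\epsilon\}+o(1)$. Since $WG>0$ almost surely, this fraction tends to zero.

*(b)* Work on a sample path where the relevant strong laws hold, and suppose $D_n\to0$ along a subsequence. Then $K$ of the clusters differ from the population cells in $o(n)$ observations, whose total weight is $o(n)$ by Cauchy–Schwarz. Merging any extra clusters and using Stirling's formula gives $R(\hat z)\ge\mathcal E(p^*)-o(1)$. Along this subsequence, therefore,

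$$
\min T_n\ge V(a)+\lambda_0K+\theta_n\{\mathcal E(p^*)-o(1)\}-o(1). \tag{S.3}
$$

If $\theta=\infty$, a single cluster does better, which is a contradiction. If $\theta<\infty$, the allocation $z_{a,b}$ and (S.1) give, for any fixed $b$,

$$
\limsup\,\min T_n\le Pg_{a,b}+\Lambda_\theta(b)+\theta\log K+\lambda_0K. \tag{S.4}
$$

In the unbalanced case, take $b=\theta\log p^*$. Some two adjacent cells have unequal masses, and with positive probability an observation near their common face strictly prefers to switch. Thus $Pg_{a,b}<V(a)-b'p^*$, and (S.4) contradicts (S.3).

In the balanced case, take $b=\epsilon u$ for a unit vector $u\in\mathcal U$. Then

$$
\frac{Q(\epsilon u)}{\epsilon^2}=E\int_0^1\frac{u'\{m(a,t\epsilon u/W)-p^*\}}{\epsilon}\,dt.
$$

The integrand is nonnegative, since observations switch only toward larger discounts. By (3.3), it tends to $t\rho/W$ as $\epsilon\downarrow0$. Fatou's lemma gives $Q(\epsilon u)/\epsilon^2\to\infty$, whereas $\Lambda_\theta(\epsilon u)=O(\epsilon^2)$. For small $\epsilon$, (S.4) again contradicts (S.3). □

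### S.3 Local expansions

Let the weights be admissible and $\theta_n\to0$. Write $\hat h=\hat\mu-a$ and $s=\hat p-p^*$. By Proposition 4.1, the vectors $\hat h$, $s$ and $\hat b$ tend to zero. Define

$$
M_n(\mu,b)=P_ng_{\mu,b}+\Lambda_{\tilde\theta}(b).
$$

**Lemma S.1 (Local expansions).** *For any random sequence $(h,b)\to0$ in probability,*

$$
(P_n-P)(g_{a+h,b}-g_{a,0})=-\frac{h'Z_n+b'X_n+o_P(\|h\|+\|b\|)}{\sqrt n}, \tag{S.5}
$$

$$
\begin{aligned}
M_n(a+h,b)-M_n(a,0)={}&\tfrac12h'Hh-\frac{h'Z_n+b'X_n}{\sqrt n}-b'(p^*+Jh)\\
&-Q(b)+\Lambda_{\tilde\theta}(b)+o_P(\|h\|^2+\|b\|^2+n^{-1}),
\end{aligned} \tag{S.6}
$$

$$
M_n(\hat\mu,\hat b)\le M_n(a+h,b)+o_P(n^{-1}). \tag{S.7}
$$

*Moreover,*

$$
\hat h=H^{-1}(Z_n/\sqrt n+J'\hat b)+o_P(\|\hat b\|+n^{-1/2}), \tag{S.8}
$$

$$
s=\xi_n/\sqrt n+q(\hat b)+O_P(\|\hat b\|)+o_P(n^{-1/2}), \tag{S.9}
$$

$$
D_n=O_P\big(n^{-1/2}+\|\hat b\|+E\min\{1,\|\hat b\|/W\}\big), \tag{S.10}
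$$

*where the last expectation is over an independent weight $W$.*

*Proof.* We use the following standard fact (van der Vaart and Wellner, 1996, Sections 2.1, 2.5 and 2.6). If $\varphi$ is square integrable and $S$ ranges over a suitably measurable VC class, then $\{\varphi1_S\}$ is Donsker. Thus $\sqrt n(P_n-P)\varphi1_S$ is uniformly $O_P(1)$, and its increments over pairs at vanishing $L^2(P)$ distance are uniformly $o_P(1)$.

The sets $\{z_{\mu,b}=k\}$ form such a class, since each is an intersection of $K-1$ half-spaces in the variables $(w,wy)$. By (3.2),

$$
P\{z_{a+h,b}\ne z_{a,0}\}\le C\big(\|h\|+E\min\{1,\|b\|/W\}\big), \tag{S.11}
$$

which tends to zero with $(h,b)$. Let $A_n(\mu,b)$ and $A(\mu,b)$ be the vectors of empirical and population probabilities of these sets. Uniformly on shrinking neighborhoods of $(a,0)$,

$$
A_n-A=\{X_n+o_P(1)\}/\sqrt n. \tag{S.12}
$$

Inserting (S.12) into (S.2) gives the $b$-part of (S.5). For the $h$-part, write

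$$
g_{a+h,0}-g_{a,0}=\int_0^1\sum_k2w(a_k+th_k-y)'h_k\,1_{\{z_{a+th,0}=k\}}\,dt,
$$

and apply the same fact with $\varphi$ equal to $w$ and to the coordinates of $wy$.

Next, Lemma 3.2 gives

$$
\|m(a+h,c)-m(a,c)-Jh\|\le C\{\|h\|^2+\min(\|h\|,\|c\|^2)\}.
$$

For $c=b/W$, the minimum is at most $(\|h\|+\|b\|)\min(1,\|b\|/W^2)$. Dominated convergence yields

$$
A(a+h,b)=p^*+Jh+q(b)+o(\|h\|+\|b\|). \tag{S.13}
$$

Combining (S.2), (S.5), (S.13) and (A3) proves (S.6).

For $K$ clusters with proportions $p$ bounded away from zero, Stirling's formula gives

$$
R(z)=\mathcal E(p)+\frac{(K-1)\log n}{2n}+O(n^{-1}).
$$

On such partitions, $\bar WT_n$ therefore equals

$$
P_nW\|y-\mu_z\|^2+\tilde\theta\{\mathcal E(p)-\log K\},
$$

up to a common constant and an error $O_P(\theta_n/n)$. At the minimizer, this expression equals $M_n(\hat\mu,\hat b)$, by Lemma 3.1 and equality in (S.1). At centroids $a+h$ with allocation $z_{a+h,b}$, it is at most $M_n(a+h,b)$. The proportions of this competitor tend to $p^*$, so (S.7) follows.

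Put $h(b)=H^{-1}(Z_n/\sqrt n+J'b)$. Apply (S.7) with $(h(\hat b),\hat b)$ and expand both sides by (S.6). This gives

$$
\tfrac12\{\hat h-h(\hat b)\}'H\{\hat h-h(\hat b)\}\le o_P(\|\hat h\|^2+\|\hat b\|^2+n^{-1}),
$$

which implies (S.8). Since $\hat p=A_n(\hat\mu,\hat b)$, equations (S.8), (S.12) and (S.13) give (S.9). Finally, $D_n\le P_n\{z_{\hat\mu,\hat b}\ne z_{a,0}\}$. Thus (S.10) follows from (S.8), (S.11) and the uniform $O_P(1)$ bound. □

The same argument with $b=0$ and no entropy term proves (2.2). Ties in that case involve only observations on bisecting hyperplanes, of which there are almost surely at most $dK^2$.

### S.4 Proofs of Theorem 4.1 and Corollary 4.1

We drop the subscript from $\theta_n$ and $\Delta_n$. Since $p^*=\mathbf 1/K$, expanding (3.1) gives

$$
\hat b=K\theta\{s+O_P(\|s\|^2+\|s\|n^{-1/2})\}. \tag{S.14}
$$

By (3.4) and (S.9),

$$
s=\frac{\xi_n}{\sqrt n}+L\hat b\log\frac1{\|\hat b\|}+O_P(\|\hat b\|)+o_P(n^{-1/2}), \tag{S.15}
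$$

where the logarithmic term is zero if $\hat b=0$. Equation (S.15) does not use balance.

**The subcritical case.** Eventually $\nu_n\le1$, so $K\rho\theta\log\sqrt n\le1$. On the event $\|s\|\ge n^{-1/3}$, the logarithmic term in (S.15) has norm at most

$$
K\rho\theta\{\tfrac13\log n+\log(1/\theta)+O_P(1)\}\{1+o_P(1)\}\|s\|\le\{\tfrac23+o_P(1)\}\|s\|.
$$

On that event, (S.15) forces $\|s\|=O_P(n^{-1/2})$, so its probability tends to zero.

Put $B=\sqrt n\,\hat b$. Now (S.14) gives $B/(K\theta)=\sqrt n\,s+o_P(1)$, and (S.15) becomes

$$
\Big\{\frac I{K\theta}-(\log\sqrt n)L\Big\}B=\xi_n+LB\log\frac1{\|B\|}+O_P(\|B\|)+o_P(1). \tag{S.16}
$$

The smallest eigenvalue of the matrix on the left is $\rho\log(1/\nu_n)\to\infty$. Take the inner product with $B$ and use $t\log(1/t)\le1$. We obtain

$$
\{\rho\log(1/\nu_n)-O_P(1)\}\|B\|\le O_P(1).
$$

Thus $B=o_P(1)$, and the right side of (S.16) is $\xi_n+o_P(1)$. Since $K\theta\log\sqrt n$ is bounded, substituting $B=K\theta\{\sqrt n\,s+o_P(1)\}$ proves (a).

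**Localization when $\nu>0$.** Here $n^{-1}=O(\Delta^2)$. Integrating (3.4), with $u=b/\|b\|$, gives

$$
Q(b)=\tfrac12b'Lb\{\log(1/\|b\|)+\tfrac12\}+\tfrac12\|b\|^2u'\psi(u)+o(\|b\|^2).
$$

For $b\perp\mathbf 1$, equation (S.6) then shows that $M_n(a+h(b),b)$ equals, up to a term independent of $b$,

$$
\Lambda_{\tilde\theta}(b)-\tfrac12b'Lb\Big\{\log\frac1{\|b\|}+\tfrac12\Big\}-\tfrac12\|b\|^2\chi(u)-\frac{b'\xi_n}{\sqrt n}+o_P(\|b\|^2+n^{-1}). \tag{S.17}
$$

By (S.8), the same expansion holds for $M_n(\hat\mu,\hat b)$. If $b\perp\mathbf 1$ and $b/\theta=o_P(1)$, Taylor's theorem and the identity $1/(K\theta)=\rho\log(1/\Delta)$ give

$$
\Lambda_{\tilde\theta}(b)=\tfrac12\rho\|b\|^2\log(1/\Delta)\{1+O_P(\|b\|/\theta+n^{-1/2})\}. \tag{S.18}
$$

This applies to $\hat b$ by (S.14). Compare $\hat b$ with $b=0$ using (S.7) and (S.17). On the event $\|\hat b\|\ge\Delta$, division by $\rho\|\hat b\|^2/2$ gives

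$$
\log(1/\Delta)\{1+O_P(\|\hat b\|/\theta+n^{-1/2})\}\le\log(1/\|\hat b\|)+O_P(1).
$$

This first shows that $\|\hat b\|\le\Delta^{1/2}$ with probability tending to one. Since $1/\theta$ is proportional to $\log(1/\Delta)=O(\log n)$, we have

$$
\log(1/\Delta)(\Delta^{1/2}/\theta+n^{-1/2})\to0.
$$

Using the inequality a second time gives $\hat b=O_P(\Delta)$.

**The limit when $\nu>0$.** Put $\hat\beta=\hat b/\Delta$. For $b=\Delta\beta$ with $\beta=O_P(1)$, expression (S.17) divided by $\Delta^2$ is

$$
\tfrac12\log(1/\Delta)\,\beta'(\rho I-L)\beta+\Psi(\beta)-\beta'\xi_n/\nu_n+o_P(1).
$$

The first term is nonnegative and vanishes exactly on $\mathcal U$. Comparison with $\beta=0$ shows that it is $O_P(1)$ at $\hat\beta$. Hence the distance from $\hat\beta$ to $\mathcal U$ tends to zero in probability. Comparison with any fixed $\beta\in\mathcal U$ gives

$$
\Psi(\hat\beta)-\hat\beta'\xi_n/\nu_n\le\Psi(\beta)-\beta'\xi_n/\nu_n+o_P(1).
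$$

Let $(\beta_\infty,\xi)$ be a subsequential weak limit of $(\hat\beta,\xi_n)$. Apply the last inequality to a countable dense subset of $\mathcal U$. By continuity, $\beta_\infty$ almost surely minimizes $\Psi(\beta)-\beta'\xi/\nu$ on $\mathcal U$, with $1/\infty=0$. Also, $s/r_n=\hat\beta+o_P(1)$ by (S.14).

It remains to describe the minimizers. For a unit vector $u\in\mathcal U$ and $t>0$,

$$
\frac d{dt}\Psi(tu)=t\{\rho\log t-\chi(u)\},\qquad
\frac{d^2}{dt^2}\Psi(tu)=\rho\log t+\rho-\chi(u).
$$

The minimum of $\Psi$ on this ray is attained at $t=e^{\chi(u)/\rho}$ and equals $-\rho t^2/4$. This proves (c).

For finite $\nu$, the function $x\mapsto\max_{\beta\in\mathcal U}\{\beta'x-\Psi(\beta)\}$ is finite and convex on $\mathcal U$, so it is differentiable almost everywhere. Every maximizer is a subgradient. The projection of $\xi$ onto $\mathcal U$ has a density, so the minimizer in (b) is almost surely unique. It is nonzero, because $\Psi$ is negative at all small nonzero $\beta\in\mathcal U$ and we may choose the sign of $\beta$. The second-derivative condition along its ray gives the stated bound on its norm. This proves (b).

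In both cases $\|s\|\asymp_Pr_n$, and $\sqrt n\,r_n=\nu_n/(K\theta)\to\infty$. With probability tending to one, the matching that defines $D_n$ is our chosen labeling. Hence $2D_n\ge\|s-X_n/\sqrt n\|_1$, which gives the lower bound on $D_n$. For exponential weights, $E\min(1,t/W)=O\{t\log(1/t)\}$ as $t\downarrow0$. Thus (S.10) gives $D_n=O_P\{\Delta\log(1/\Delta)\}=O_P(r_n)$. □

*Proof of Corollary 4.1.* If $\theta_n=\tau/\log n$, then $\Delta_n=n^{-\tau_c/(2\tau)}$. Parts (a) and (b) follow from Theorem 4.1, with (S.10) and (S.14) giving the bound on $D_n$ in (a).

Sufficiency in (c) follows from Theorem 4.1(a) and (2.2). Conversely, suppose $\sqrt n\,s=\xi_n+o_P(1)$. This excludes critical and supercritical subsequences, so $\nu_n\to0$. Theorem 4.1(a) then gives $(\theta_n\log n)L\sqrt n\,s=o_P(1)$. Since $L\xi\ne0$ almost surely, $\theta_n\log n\to0$. □

### S.5 Proofs of Theorems 4.2 and 4.3

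*Proof of Theorem 4.2.* By (3.1), $\hat b/\theta_n$ converges to the projection of $\log p^*$ onto $\mathbf 1^\perp$. This vector is nonzero, and $L$ is injective on $\mathbf 1^\perp$. Substitution in (S.15) proves the expansion. The root-$n$ rate therefore holds exactly when $\theta_n\log(1/\theta_n)=O(n^{-1/2})$, which is equivalent to $\theta_n=O(n^{-1/2}/\log n)$. □

*Proof of Theorem 4.3.* In (a), we have $\hat b=O_P(\theta_n\|s\|)$ by (3.1) and $q(\hat b)=O_P(\|\hat b\|)$ by Lemma 3.3. Equation (S.9) becomes

$$
s=\xi_n/\sqrt n+o_P(\|s\|+n^{-1/2}).
$$

This proves the expansion, and (S.10) bounds $D_n$.

For (b), Proposition 4.1(b) shows that $D_n/\epsilon_n\to\infty$ almost surely under each constant choice $\theta=1/j$. Choose increasing $N_j$ so that, under that choice, $\Pr(D_n>j\epsilon_n)>1-1/j$ for all $n\ge N_j$. Set $\theta_n=1/j$ for $N_j\le n<N_{j+1}$. □

### S.6 Proof of Theorem 4.4

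Here $a=(1/4,3/4)$, $\rho=2$, $\Delta_n=e^{-1/(4\theta_n)}$, and

$$
L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
J=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad
H=\frac14\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.
$$

*(a)* For $u=(1,-1)'/\sqrt2$, we have $m_1(a,u/v)=\frac12+\min(\sqrt2/v,\frac12)$ and $H^{-1}J'u=\sqrt2(1,1)'$. Therefore

$$
\chi(\pm u)=-2\gamma+\int_0^\infty\Big\{\min\Big(\frac2v,\frac1{\sqrt2}\Big)-\frac2v1_{\{v>1\}}\Big\}dv+2
=4-2\gamma-2\log(2\sqrt2).
$$

Theorem 4.1(c) gives the formula for $|\hat p_1-\frac12|$. Together with (S.8), it also gives

$$
|\hat\mu_1+\hat\mu_2-1|/\Delta_n\to e^{2-\gamma}\quad\text{in probability}. \tag{S.19}
$$

To find the sign, reflect the interval and exchange the labels. This sends $(h_1,h_2)$ to $(-h_2,-h_1)$ and $b\in\mathbf 1^\perp$ to $-b$. It preserves $Pg_{a+h,b}+\Lambda_{\tilde\theta}(b)$ exactly. Compare the minimizer with its reflection in (S.7). By (S.5) and (S.8),

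$$
-2\hat b'\xi_n/\sqrt n\le o_P(\Delta_n/\sqrt n).
$$

Now $\|\hat b\|\asymp_P\Delta_n$, and $\xi_{n,1}$ has a continuous limit law. Hence $\hat p_1-\frac12$ and $\xi_{n,1}$ have the same sign with probability tending to one.

For $y_i\in C_k$, put $x_i=2(y_i-a_k)$. Then

$$
\xi_{n,1}=S_n+\frac1{\sqrt n}\sum_i(W_i-1)x_i,
\qquad
S_n=\frac1{\sqrt n}\sum_i\big(1_{\{y_i<1/2\}}-\tfrac12+x_i\big).
$$

The $x_i$ are uniform on $(-\frac12,\frac12)$ and independent of the indicators, so $S_n$ converges in law to $N(0,1/3)$. By Lindeberg's theorem, the other term converges conditionally to $N(0,1/12)$ for almost every data sequence. Consequently

$$
\Pi_n(\hat p_1>\tfrac12\mid y)=\Phi(\sqrt{12}\,S_n)+o_P(1)\xrightarrow{d}\Phi(2N).
$$

*(b)* Let $U_n=\min_k\hat\mu_k+\max_k\hat\mu_k-1$. We claim that, for every sufficiently small constant $\theta$,

$$
\Pr\{|U_n|\ge e^{-1/(4\theta)}\}\ge\tfrac12\quad\text{for all large }n.
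$$

Otherwise we could choose $\theta^{(j)}\to0$ and increasing sample sizes $N_j$ that violate this bound and satisfy $\sqrt{N_j}\,e^{-1/(4\theta^{(j)})}\to\infty$. That contradicts (S.19), since $e^{2-\gamma}>1$.

By reflection symmetry and almost sure uniqueness, the law of $U_n$ is symmetric about zero. Each of the events $U_n\ge e^{-1/(4\theta)}$ and $U_n\le-e^{-1/(4\theta)}$ therefore has probability at least $1/4$ for large $n$. Since $U_n$ is a continuous function of the centroid set in the Hausdorff metric, concentration at a fixed set is impossible. □
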